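# Exact Robustness Margins of Policy Iteration for Continuous-time Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinman's policy iteration for the continuous-time linear quadratic regulation (LQR) problem is known to be locally input-to-state stable with respect to evaluation errors. This paper proves a global estimate with geometric decay and quadratic gain. The admissible errors do not depend on the initial stabilizing gain, and the state weight may be singular. With errors normalized by the optimal closed loop, the robustness margin equals 1 for every plant if the control weight is used exactly. If the control weight is perturbed as well, the margin equals 1/2 for every single-input plant. For multi-input plants of order $n$ it lies between $c/\log(2n)$ and 1/2, where $c>0$ is an absolute constant. The proofs use a Bode-type integral of the return difference as a Lyapunov function.

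## I. Introduction

Policy iteration underlies many methods of reinforcement learning and adaptive dynamic programming. It alternates between computing the cost of a feedback law and replacing that law by the greedy one. For the continuous-time LQR problem, Kleinman [1] proved that the exact iteration converges from every stabilizing gain. Implementations such as [2] estimate the cost from data, so one needs to know how much error the iteration tolerates.

Pang, Bian and Jiang [3, Theorem 2] proved local input-to-state stability (ISS), in which both the errors and the initial distance to the optimum must be small. For a positive definite state weight they also treated arbitrary stabilizing initial gains, under an error bound that depends on that gain [3, Corollary 1]. Discrete-time counterparts appear in [4]–[6]. The recent paper [7] gives explicit local constants in discrete time and shows that the resulting loss of cost is quadratic in the error. Inexact Lyapunov solves are studied in [8]. Error bounds valid for all stabilizing initial gains were obtained by Cui, Jiang and Sontag [9] for LQR gradient and Newton flows, and by Cui, Jiang, Sontag and Braatz [10, Theorem 5.3] for the Gauss–Newton method. The latter theorem imposes a gain-dependent upper bound on the step size, whereas Kleinman's algorithm always takes the full step. To our knowledge, none of these works determines the largest error that Kleinman's algorithm tolerates.

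We study this question in the error model of [3], under its standing assumptions. First, we prove global ISS for errors up to the small-gain limit of the optimal loop, provided that the relative error in the control weight is at most of order $1/\log(2n)$. Second, for single-input plants we relax this proviso to any bound below 1/2, whatever the order of the plant. Third, we show that neither the small-gain limit nor the number 1/2 can be increased for any plant. This gives the exact margin when the control weight is known, and also when there is one input. In the remaining case a logarithmic gap is left open.

Our starting point is classical. In the frequency domain, Kleinman's algorithm is Wilson's Newton iteration for spectral factorization [11] (see also [12]), and each greedy gain satisfies a return difference inequality of Kalman's type [13]. Stability of the perturbed gains then follows from a small-gain argument. The new work is to prove that the iterates remain bounded and approach the optimum.

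Section II defines the error model and the margins. Section III states the ISS theorems, and Section IV shows that their thresholds are sharp. Section V gives an example and Section VI concludes. The proofs are collected in the Appendix.

**Notations.** For a matrix $Z$, $\|Z\|$ and $\|Z\|_F$ are the spectral and Frobenius norms, $Z^\dagger$ is the conjugate transpose, and $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ are the singular values. We write $(y)_+=\max(y,0)$, and apply scalar functions to Hermitian matrices through their eigenvalues. For a function $\Phi$ on the imaginary axis,
$$\int\Phi:=\frac1{2\pi}\int_{-\infty}^{\infty}\Phi(\mathrm j\omega)\,d\omega,\qquad \|\Phi\|_p^p=\int\sum_k\sigma_k(\Phi)^p,\qquad \|\Phi\|_\infty=\sup_\omega\|\Phi(\mathrm j\omega)\|.$$
A proper rational function is *stable* if it has no poles in the closed right half-plane $\overline{\mathbb C}_+$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. The letter $C$ denotes constants that depend only on $(A,B,Q,R)$ and on the numbers $\eta,\vartheta$ in Theorem 2.

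## II. Problem Formulation and Preliminaries

Consider the system and cost
$$\dot x=Ax+Bu,\qquad \int_0^\infty(x^TQx+u^TRu)\,dt,$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. As in [3], $(A,B)$ is controllable, $Q\ge0$, $(A,Q^{1/2})$ is observable, and $R>0$. Let $P^*$ be the stabilizing solution of
$$A^TP+PA-PBR^{-1}B^TP+Q=0,$$
and put $K^*=R^{-1}B^TP^*$ and $A_*=A-BK^*$. A gain $K$ is *stabilizing* if $A_K=A-BK$ is Hurwitz. Its cost matrix $P_K$ then solves
$$A_K^TP_K+P_KA_K+Q+K^TRK=0.$$

**Procedure 1 (Inexact policy iteration [3]).**

1. Take a stabilizing gain $K_1$ and set $i=1$.
2. With $P_i=P_{K_i}$, obtain $\hat G_i=G_i+\Delta G_i$, where $\Delta G_i$ is a real symmetric error and
$$G_i=\begin{bmatrix}Q+A^TP_i+P_iA&P_iB\\B^TP_i&R\end{bmatrix}.$$
3. Set
$$K_{i+1}=\hat G_{i,22}^{-1}\hat G_{i,21}=(R+\Delta G_{i,22})^{-1}(B^TP_i+\Delta G_{i,21}).$$
4. Increase $i$ by one and return to Step 2.

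The matrix $P_i$, denoted $\tilde P_i$ in [3], is the true cost of the current gain.

**Theorem 1 ([1]).** *If $\Delta G_i=0$ for all $i$, then every $K_i$ is stabilizing and $P_i$ decreases to $P^*$.*

We measure an error by its effect on the optimal loop. Define
$$N(s)=(sI-A_*)^{-1}B,\qquad M(s)=I-K^*N(s),$$
$$W_i(s)=R^{-1/2}\big(\Delta G_{i,21}N(s)+\Delta G_{i,22}M(s)\big)R^{-1/2},$$
and
$$\delta=\sup_i\|W_i\|_\infty,\qquad \theta=\sup_i\|R^{-1/2}\Delta G_{i,22}R^{-1/2}\|.$$
Letting $s\to\infty$ shows that $\theta\le\delta$.

**Remark 1.** Bounds on $\delta$ translate directly into the norm used in [3]. Indeed,
$$\|W_i\|_\infty\le c_*\|\Delta G_i\|\le c_*\|\Delta G_i\|_F,\qquad c_*=\|R^{-1/2}\|\,\left\|\begin{bmatrix}N\\M\end{bmatrix}R^{-1/2}\right\|_\infty. \tag{1}$$
On the imaginary axis, Kalman's identity [13] reads
$$N^\dagger QN+M^\dagger RM=R. \tag{2}$$
Hence $c_*\le1/\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}$ when $Q>0$.

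Call a level $\eta>0$ *tolerated* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with the following property. For every stabilizing $K_1$ and all errors with $\delta\le\eta$, the gains $K_i$ are well defined and stabilizing, and
$$\|P_i-P^*\|\le\beta(\|P_1-P^*\|,i)+\gamma(\delta)\qquad(i\ge1).$$
The *margin* $\delta^*$ is the supremum of the tolerated levels. The margin $\delta_R^*$ is defined in the same way for errors with $\Delta G_{i,22}=0$, that is, when $R$ is used exactly.

**Problem 1.** Determine $\delta^*$ and $\delta_R^*$.

## III. Robustness Analysis of Policy Iteration

Replacing $u$ by $R^{1/2}u$ changes none of $P_i$, $W_i$, $\delta$ and $\theta$. We therefore take $R=I$ in the following construction and in all proofs. To a stabilizing gain $K$ we attach
$$X=P_K-P^*,\qquad F=I+(K-K^*)N,\qquad H=I+B^TXN,\qquad v=\operatorname{tr}(B^TXB).$$
Here $F$ is the return difference of $K$ relative to the optimal loop, and $H$ is that of the greedy gain $B^TP_K$.

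**Lemma 1.** *For every stabilizing $K$, we have $X\ge0$ and the following.*

(i) *On the imaginary axis,*
$$H^\dagger H=I+(F-H)^\dagger(F-H),\quad\text{equivalently}\quad F^\dagger H+H^\dagger F=I+F^\dagger F. \tag{3}$$
*The functions $F^{-1}$ and $H^{-1}$ are stable, and $\|H^{-1}\|_\infty\le1$.*

(ii) $v=\|I-F^{-1}\|_2^2=\int\log\det(H^\dagger H)$.

(iii) $\|X\|\le C(v+v^{2n-1})$.

Thus the scalar $v$ controls the whole cost matrix, and it is a Bode integral. Our main result is obtained by estimating this integral along the iteration. Put
$$\theta_n=\frac1{200\,(12+\log_2n)}.$$

**Theorem 2.** *Let $0<\eta<1$. Let $\vartheta=\theta_n$ or, if $m=1$, let $\vartheta$ be any number in $[0,1/2)$. There are $C>0$ and $\rho\in(0,1)$ such that, for every stabilizing $K_1$ and all errors with $\delta\le\eta$ and $\theta\le\vartheta$:*

(i) *every $\hat G_{i,22}$ is invertible and every $K_i$ is stabilizing;*

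(ii) *with $r=\|P_1-P^*\|$,*
$$\|P_i-P^*\|\le C\rho^{\,i}\,(r+r^{2n-1})+C\delta^2\qquad(i\ge1);$$

(iii) $\limsup_i\|P_i-P^*\|\le C\limsup_i\|W_i\|_\infty^2$, *so vanishing errors give $P_i\to P^*$.*

*For $\vartheta=\theta_n$ one can take $\rho=1-1/(288n)$.*

**Remark 2.** Compared with [3, Theorem 2], the initial gain is unrestricted, the error thresholds are explicit, and the gain is quadratic instead of linear. Compared with [3, Corollary 1], the thresholds and constants are independent of $K_1$, and $Q$ may be singular. Near $P^*$, the faster local rate of [3] still applies. The order $\delta^2$ is already attained by one step from $K^*$, as (5) below shows. This agrees with the local discrete-time result of [7].

When $R$ is used exactly, as in the off-policy method of [2], there is a one-step estimate with explicit constants.

**Theorem 3.** *Suppose that $\Delta G_{i,22}=0$ for all $i$ and that $\delta<1$. For every stabilizing $K_1$, the numbers $v_i=\operatorname{tr}\big(R^{-1}B^T(P_i-P^*)B\big)$ satisfy*
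$$\sqrt{v_{i+1}}\le\sqrt{1-\frac1{8n}}\;\sqrt{v_i}+\frac{\|W_i\|_2}{1-\|W_i\|_\infty}.$$

**Remark 3.** For $R=I$ and $\Delta G_{i,22}=0$, the condition $\delta<1$ holds whenever $\sup_i\|\Delta G_{i,21}\|<1/\|N\|_\infty$. This number is the complex stability radius [14] of $A_*$ under perturbations entering through $B$. So the whole iteration, from any stabilizing gain, tolerates every error bound that the small-gain theorem certifies for $K^*$ alone.

## IV. Sharpness of the Error Bounds

The two thresholds in Theorem 2 correspond to different failures. An error of size 1 can destroy stability in one step. An underestimate of $R$ by more than one half can make the iterates diverge although every gain is stabilizing.

**Theorem 4.** *The following hold for every plant satisfying the standing assumptions.*

(i) *There is a real error with $\Delta G_{1,22}=0$ and $\|W_1\|_\infty=1$ for which $K_1=K^*$ leads to a gain $K_2$ that is not stabilizing.*

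(ii) *Let $1/2<\theta<1$ and $\Delta G_i=\operatorname{diag}(0,-\theta R)$ for all $i$. Then $\delta=\theta$, and there is a stabilizing $K_1$ for which $\|P_i\|\to\infty$ geometrically.*

Since $\theta\le\delta$, Theorems 2 and 4 give the following answer to Problem 1.

**Corollary 1.** *For every plant satisfying the standing assumptions,*
$$\delta_R^*=1,\qquad \theta_n\le\delta^*\le\tfrac12,\qquad\text{and}\qquad\delta^*=\tfrac12\ \text{ if }m=1.$$

**Remark 4.** If $m=1$, $R=1$ and $Q\ge I$, then $c_*\le1$, and the error in Theorem 4(ii) has Frobenius norm $\theta$. The margin in the unweighted Frobenius norm of [3] is therefore also exactly 1/2, for all $A$, $B$ and $n$.

## V. Example

Consider the double integrator with a singular state weight:
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad R=1.$$
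Corollary 1 of [3] does not apply here. We have $K^*=[1\ \ \sqrt2]$ and
$$\begin{bmatrix}N\\M\end{bmatrix}=\frac{[1\ \ s\ \ s^2]^T}{s^2+\sqrt2s+1},\qquad c_*^2=\max_\omega\frac{1+\omega^2+\omega^4}{1+\omega^4}=\frac32.$$
If $\sup_i\|\Delta G_i\|_F<1/2$, then $\delta<0.62$ and $\theta<1/2$, so Theorem 2 applies to every stabilizing initial gain. By Theorem 4(ii), the bound 1/2 cannot be raised.

If $R$ is used exactly, then $\|N\|_\infty^2=(1+\sqrt2)/2$, and all errors with $\|\Delta G_{i,21}\|\le0.91$ are tolerated. For comparison, the error $\Delta G_{1,21}=[-1\ \ 0]$ takes $K^*$ to a gain that is not stabilizing.

## VI. Conclusion

Kleinman's policy iteration is globally input-to-state stable under error bounds that are independent of the initial gain. Its normalized margin is 1 when the control weight is exact, and 1/2 for single-input plants when it is not. For several inputs and a perturbed control weight, we have proved only $\theta_n\le\delta^*\le1/2$, and the constants in $\theta_n$ have not been optimized. Whether $\delta^*=1/2$ in this case remains open.

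## Appendix

Throughout, $R=I$. Let $\mathcal P$ be the orthogonal projection of $L^2(\mathrm j\mathbb R)$ onto the Hardy space $H^2$ of the right half-plane, applied entrywise. We use four known facts.

**Lemma 2.**

(i) *If $g$ is analytic on $\overline{\mathbb C}_+$ and $g(s)=c/s+O(|s|^{-2})$ there, with $c$ real, then $\int2\operatorname{Re}g=c$.*

(ii) *If $\Psi\in L^2\cap L^\infty$ has Hermitian values, then $\|\mathcal P\Psi\|_2^2=\frac12\|\Psi\|_2^2$, and $\|\mathcal P\Psi\|_p\le p\|\Psi\|_p$ for every even $p\ge2$.*

(iii) *If $f$ is continuous and nondecreasing on $[0,\infty)$ and $y\mapsto f(e^y)$ is convex, then square matrices satisfy*
$$\sum_kf(\sigma_k(Z_1Z_2))\le\sum_kf\big(\sigma_k(Z_1)\sigma_k(Z_2)\big).$$

(iv) *For $0<T\le1$, the controllable system $\dot x=A_*x+Bu$ can be steered from $0$ to any unit vector in time $T$ with $\int_0^T\|u\|^2dt\le CT^{1-2n}$.*

*Proof.* For (i), subtract $c/(s+1)$ and apply Cauchy's theorem. Item (iii) is Horn's inequality [15, Theorem 3.3.14], and (iv) is Seidman's estimate [16].

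For (ii), we recall M. Riesz's argument [17], which also works for matrices. We have $\Psi=\mathcal P\Psi+(\mathcal P\Psi)^\dagger$, an orthogonal decomposition into terms of equal norm. Write $2\mathcal P\Psi=\Psi+\mathrm j\tilde\Psi$ with $\tilde\Psi$ Hermitian. By the scalar Riesz theorem the entries of $\mathcal P\Psi$ lie in $H^p$. Thus $\operatorname{tr}[(\mathcal P\Psi)^p]$ lies in $H^1$ and has integral zero. Expanding the power and applying Hölder's inequality gives
$$\|\tilde\Psi\|_p^p\le(\|\Psi\|_p+\|\tilde\Psi\|_p)^p-\|\tilde\Psi\|_p^p.$$
Hence $\|\tilde\Psi\|_p\le\|\Psi\|_p/(2^{1/p}-1)\le(p/\log2)\|\Psi\|_p$. Finally, $\frac12(1+p/\log2)\le p$. ∎

### A. Proof of Lemma 1

For any gain $K$, put $L=K-K^*$. Then
$$\det F(s)=\frac{\det(sI-A_K)}{\det(sI-A_*)},\qquad F^{-1}=I-L(sI-A_K)^{-1}B. \tag{4}$$
So $K$ is stabilizing if and only if $F$ is invertible throughout $\overline{\mathbb C}_+$.

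Let $K$ be stabilizing. Subtracting the Riccati equation from the equation for $P_K$ gives
$$A_K^TX+XA_K+L^TL=0. \tag{5}$$
Thus $X\ge0$, and $v=\|I-F^{-1}\|_2^2$ by (4). Since $A_K=A_*-BL$, equation (5) can be rewritten as
$$A_*^TX+XA_*=XBB^TX-(L-B^TX)^T(L-B^TX). \tag{6}$$
Multiply (6) by $N^\dagger$ on the left and $N$ on the right, and use $A_*N=\mathrm j\omega N-B$. This gives (3). The gain $B^TP_K$ is stabilizing by Theorem 1, so $H^{-1}$ is stable. By (3), $\|H^{-1}\|_\infty\le1$. This proves (i).

Let $\lambda_k$ and $\mu_k$ be the eigenvalues of $A_*-BB^TX$ and $A_*$. With principal logarithms, define
$$\zeta(s)=\sum_{k=1}^n\big(\log(s-\lambda_k)-\log(s-\mu_k)\big).$$
This function is analytic on $\overline{\mathbb C}_+$, where
$$e^\zeta=\det H,\qquad|\operatorname{Im}\zeta|\le n\pi,\qquad\zeta(s)=v/s+O(|s|^{-2}). \tag{7}$$
Lemma 2(i) now gives the remaining identity in (ii).

For (iii), note that (6) implies $A_*^TX+XA_*\le XBB^TX\le vX$. Put $T=1/(1+v)$. Along $\dot x=A_*x+Bu$, Young's inequality gives
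$$\frac d{dt}x^TXx\le\Big(v+\frac1T\Big)x^TXx+Tv\|u\|^2.$$
If $x(0)=0$, it follows that $x(T)^TXx(T)\le e^2Tv\int_0^T\|u\|^2dt$. Lemma 2(iv) yields $\|X\|\le Cv(1+v)^{2n-2}$, which implies (iii). ∎

### B. Proof of Theorem 2

Consider one step from a stabilizing gain $K_i$. Let $H$, $S=H^{-1}$ and $v$ belong to $K_i$, and mark the objects belonging to $K_{i+1}$ by $+$. Write $W=W_i$, $\Delta=\Delta G_{i,22}$ and $W_0=W-\Delta$.

Since $\|\Delta\|\le\delta<1$, the matrix $I+\Delta$ is invertible. Step 3 of Procedure 1 becomes
$$F_+=(I+\Delta)^{-1}(H+W)=(I+\Delta)^{-1}(I+WS)H. \tag{8}$$
By the maximum principle, $\|WS\|\le\eta<1$ throughout $\overline{\mathbb C}_+$. Hence $K_{i+1}$ is stabilizing and
$$\|F_+^{-1}\|_\infty\le2/(1-\eta). \tag{9}$$
Induction proves item (i), using only $\delta<1$.

The function $W_0$ belongs to the finite-dimensional space $\{EN:E\in\mathbb R^{m\times n}\}$, and $\|W_0\|_\infty\le2\delta$. Therefore
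$$\|W_0\|_2+\|W_0\|_4\le C\delta. \tag{10}$$

On the imaginary axis, define
$$\ell_k=\log\sigma_k(H)^2\ge0,\qquad q_k=1-e^{-\ell_k}\qquad(1\le k\le m).$$
The $q_k$ are the eigenvalues of $\Omega=I-S^\dagger S$. For $t\ge0$, put
$$V_t=\int\sum_k(\ell_k-t)_+,\qquad D_t=\int\sum_k(q_k-t)_+.$$
Then $0\le D_t\le V_t\le V_0=v$. The next lemma bounds $v$ in terms of the $D_t$, using the degree of $H$.

**Lemma 3.** *For $0<\tau\le1/4$,*
$$\|I-S\|_2^2=v-D_0,\qquad v\le8nD_0,\qquad v\le4D_0+32nD_\tau.$$

*Proof.* Lemma 2(i), applied to $\operatorname{tr}(I-S)$, gives $\int\operatorname{tr}(2I-S-S^\dagger)=v$. The first identity follows.

By (7), $\tanh(\zeta/(4n))$ is analytic on $\overline{\mathbb C}_+$. For $\alpha\ge0$ and $|\varphi|\le\pi/4$,
$$\operatorname{Re}\tanh(\alpha+\mathrm j\varphi)=\frac{\sinh2\alpha}{\cosh2\alpha+\cos2\varphi}\le\tanh2\alpha.$$
On the imaginary axis, $2\operatorname{Re}\zeta=\sum_k\ell_k$. Lemma 2(i) and the subadditivity of $\tanh$ on $[0,\infty)$ give
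$$v=8n\int\operatorname{Re}\tanh\frac{\zeta}{4n}\le8n\int\sum_k\tanh\frac{\ell_k}{4n}.$$
The second claim follows from $\tanh(\ell_k/(4n))\le\tanh(\ell_k/2)\le q_k$.

For the third claim, if $q_k\le1/2$, then $\ell_k\le2q_k$, so $8n\tanh(\ell_k/(4n))\le4q_k$. If $q_k>1/2$, the same quantity is at most $8n\le32n(q_k-\tau)_+$. ∎

An error in $R$ can increase $v$ by a fixed fraction of itself. To handle this, we add to $v$ a multiple of the truncated integral $V_\tau$, which is much less sensitive to such errors.

**Lemma 4.** *Suppose that $\delta\le\eta$ and $\theta\le\theta_n$. Put $\tau=260\,\theta_n^2$ and $\mathcal V=V_0+8nV_\tau$. Then*
$$\mathcal V^+\le\Big(1-\frac1{288n}\Big)\mathcal V+C\delta^2.$$

*Proof.* Let $t\in\{0,\tau\}$.

*Step 1: a bound on $V_t^+$.* Put
$$U=(I+\Delta)^{-1}(I+WS),\qquad \Xi=I-H_+F_+^{-1},\qquad \Phi=I-(F_+^{-1})^\dagger F_+^{-1},$$
so that $F_+=UH$. The function $\Xi$ is stable and strictly proper, and $\Xi+\Xi^\dagger=\Phi$ by (3). Hence $\Xi=\mathcal P\Phi$. With $Y=\Xi U$, equation (3) also gives
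$$H_+^\dagger H_+=I+(YH)^\dagger(YH).$$
Apply Lemma 2(iii) with $f(y)=(\log(1+y^2)-t)_+$. Writing $y_k=\sigma_k(Y)$, we obtain
$$\sum_k(\ell_k^+-t)_+\le\sum_k\big(\log(1+y_k^2e^{\ell_k})-t\big)_+\le\sum_k(\ell_k-q_k+y_k^2-t)_+.$$
The last step uses $\log(1+y^2e^\ell)=\ell+\log(1-q+y^2)$, where $q=1-e^{-\ell}$.

Next, $\min(\ell,t)-\min(q,t)\le t/2$. This is clear if $q\ge t/2$, and otherwise it follows from $\ell\le2q$. Since also $\ell\ge q$,
$$(\ell-q-t/2)_+\le(\ell-t)_+-(q-t)_+.$$
Combining these inequalities and integrating gives
$$V_t^+\le V_t-D_t+\int\operatorname{tr}\Big(Y^\dagger Y-\frac t2I\Big)_+. \tag{11}$$

*Step 2: decomposition of $Y$.* Define
$$U_0=(I+\Delta)^{-1}(I+\Delta S),\qquad J=U_0^{-1}-I=(I+\Delta S)^{-1}\Delta(I-S).$$
With $b=(1+\theta_n)/(1-\theta_n)$, we have $\|U_0^{\pm1}\|_\infty\le b$ and $b^6\le9/8$. The function $J$ is stable and strictly proper, and $JU_0=(I+\Delta)^{-1}\Delta(I-S)$. By Lemma 3,
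$$\|J\|_\infty,\ \|JU_0\|_\infty\le\frac{2\theta_n}{1-\theta_n},\qquad\|J\|_2,\ \|JU_0\|_2\le\frac{\theta_n\sqrt v}{1-\theta_n}. \tag{12}$$
Put $F_0=U_0H$ and $\Phi_0=I-(F_0^{-1})^\dagger F_0^{-1}$. Since $F_0^{-1}=S(I+J)$,
$$\Phi_0=\Psi_1+\Psi_2-J-J^\dagger,$$
where
$$\Psi_1=(U_0^{-1})^\dagger(\Omega-tI)_+U_0^{-1},\qquad\Psi_2=(U_0^{-1})^\dagger\min(\Omega,t)\,U_0^{-1}-J^\dagger J.$$
Now $\mathcal PJ=J$ and $\mathcal P(J^\dagger)=0$. Hence $Y=Y_1+Y_2+Y_3+Y_4$, with
$$Y_1=(\mathcal P\Psi_1)U_0,\quad Y_2=(\mathcal P\Psi_2)U_0,\quad Y_3=-JU_0,\quad Y_4=\big(\mathcal P(\Phi-\Phi_0)\big)U_0+\Xi(U-U_0).$$
Because $\frac34+\frac18+\frac1{16}+\frac1{16}=1$,
$$Y^\dagger Y\le\tfrac43Y_1^\dagger Y_1+8Y_2^\dagger Y_2+16Y_3^\dagger Y_3+16Y_4^\dagger Y_4.$$
The map $Z\mapsto\operatorname{tr}(Z)_+$ is monotone and subadditive on Hermitian matrices. So the integral in (11) is at most
$$\tfrac43\|Y_1\|_2^2+16\|Y_4\|_2^2+e_t,\qquad e_t=\int\operatorname{tr}\Big(8Y_2^\dagger Y_2+16Y_3^\dagger Y_3-\frac t2I\Big)_+.$$

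*Step 3: the terms $Y_1$ and $Y_4$.* Lemma 2(ii) and $q_k\le1$ give $\|Y_1\|_2^2\le\frac12b^6D_t$. Thus $\frac43\|Y_1\|_2^2\le\frac34D_t$.

For $Y_4$, we use
$$F_+^{-1}-F_0^{-1}=-F_+^{-1}(I+\Delta)^{-1}W_0F_0^{-1},\qquad U-U_0=(I+\Delta)^{-1}W_0S.$$
By (9) and (10), these give $\|\Phi-\Phi_0\|_2\le C\delta$ and $\|U-U_0\|_4\le C\delta$. Since $I-F_0^{-1}=I-S-SJ$, we also have $\|\Phi\|_2\le C(\sqrt v+\delta)$ and $\|\Phi\|_\infty\le C$. Lemma 2(ii) then gives
$$\|\Xi\|_4^2\le C\|\Phi\|_4^2\le C(\sqrt v+\delta).$$
By Hölder's inequality, $\|Y_4\|_2^2\le C\delta^2(1+\sqrt v)$. Therefore (11) becomes
$$V_t^+\le V_t-\tfrac14D_t+e_t+C\delta^2(1+\sqrt v). \tag{13}$$

*Step 4: the terms $e_t$.* For $t=0$ we have $\Psi_2=-J^\dagger J$. By (12), $\|Y_2\|_2^2\le\theta_n^2v$ and $\|Y_3\|_2^2\le2\theta_n^2v$. Hence
$$e_0\le40\,\theta_n^2v\le v/128.$$

For $t=\tau$, (12) gives $16\|Y_3\|_\infty^2\le\tau/4$. The matrix $\Psi_2$ is a difference of two positive semidefinite matrices, so
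$$\|\Psi_2\|_\infty\le\max(b^2\tau,\|J\|_\infty^2)=b^2\tau,\qquad\|\Psi_2\|_1\le b^2D_0+\|J\|_2^2\le2v.$$
Let $p$ be the smallest even integer with $p\ge10+\log_2n$. Then $p\theta_n\le1/200$ and $2^p\ge1024n$. Using $(z-1)_+\le z^{p/2}$ for $z\ge0$ and Lemma 2(ii), we find
$$e_\tau\le\frac\tau4\Big(\frac{32}\tau\Big)^{p/2}\|Y_2\|_p^p\le\frac\tau4\Big(\frac{32b^2p^2}\tau\Big)^{p/2}(b^2\tau)^{p-1}\,2v\le(32b^6p^2\tau)^{p/2}v.$$
Here $32b^6p^2\tau\le9360\,(p\theta_n)^2<1/4$. Thus $8ne_\tau\le8n2^{-p}v\le v/128$.

*Step 5: conclusion.* Add (13) for $t=0$ to $8n$ times (13) for $t=\tau$. By Lemma 3, $\frac14D_0+2nD_\tau\ge v/16$. By Young's inequality and $\delta<1$, the terms containing $\delta$ are at most $v/64+C\delta^2$. Consequently,
$$\mathcal V^+\le\mathcal V-\frac v{16}+\frac v{64}+\frac v{64}+C\delta^2=\mathcal V-\frac v{32}+C\delta^2.$$
The lemma follows because $\mathcal V\le9nv$. ∎

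For one input, we reach the threshold 1/2 by constructing a norm in which an exact step nearly halves every large closed-loop polynomial.

**Lemma 5.** *Let $m=1$, $\delta\le\eta$ and $\theta\le\vartheta<1/2$. There is $\rho_1\in(0,1)$, depending only on $\vartheta$, such that $v_i\le C\rho_1^{\,i}r+C$ for all $i$.*

*Proof.* Put $a(s)=\det(sI-A_*)$, and
$$h=aH,\qquad f=aF_+,\qquad g=aH_+.$$
By (4), these are monic real Hurwitz polynomials of degree $n$, so their coefficients are positive. Write $f=\sum_{k=0}^nf_ks^{n-k}$, and likewise for the other polynomials.

On the imaginary axis, (3) reads
$$2\operatorname{Re}(g\bar f)=|f|^2+|a|^2. \tag{14}$$
By (9), the real part of the stable function $g/f$ lies in $[\frac12,c_0]$ on that axis, where $c_0=\frac12+2/(1-\eta)^2$. The maximum principle gives
$$\tfrac12f(\nu)\le g(\nu)\le c_0f(\nu)\qquad(\nu>0). \tag{15}$$

For $\Lambda>1$, put $\omega_k=\Lambda^{2(n+1-k)}$ for $1\le k\le n+1$. On polynomials of degree at most $n$, define the norm
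$$|f|_\Lambda=\max_{0\le k\le n}\frac{|f_k|}{\omega_1\cdots\omega_k},$$
with the empty product equal to 1. Fix $\kappa\in(\frac12,1-\vartheta)$. We claim that, for a sufficiently large $\Lambda$ depending only on $a$, $\eta$ and $\kappa$,
$$|g|_\Lambda\le\max\{1,\ \kappa|f|_\Lambda\}. \tag{16}$$

Let $k$ attain the maximum in $|g|_\Lambda$. If $k=0$, then $|g|_\Lambda=1$, so assume $k\ge1$. Maximality of $k$ and (15) imply that, for every $l$ and every $\nu\in[\omega_{k+1},\omega_k]$,
$$g_l\nu^{n-l}\le g_k\nu^{n-k},\qquad f_l\nu^{n-l}\le2g(\nu)\le2(n+1)g_k\nu^{n-k}.$$
Put $\nu_0=\omega_k/\Lambda=\Lambda\omega_{k+1}$. Use these bounds at $\nu=\omega_k$ when $l<k$, and at $\nu=\omega_{k+1}$ when $l>k$. On the circle $|s|=\nu_0$ they give
$$\frac{g(s)}{g_ks^{n-k}}=1+O(\Lambda^{-1}),\qquad\frac{f(s)}{g_ks^{n-k}}=\xi+O(\Lambda^{-1}),\qquad\frac{a(s)}{g_ks^{n-k}}=O(\Lambda^{-1}),$$
where $\xi=f_k/g_k\in(0,2(n+1)]$. The last estimate holds because $|a(s)|\le C\nu_0^n=Cg_0\nu_0^n$ and $k\ne0$. The implied constants depend only on $a$.

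At $s=\nu_0$, (15) gives $\xi\ge1/(2c_0)$ for large $\Lambda$. At $s=\mathrm j\nu_0$, (14) gives $2\xi=\xi^2+O(\Lambda^{-1})$. Hence $\xi=2+O(\Lambda^{-1})$, with a constant that now also depends on $\eta$. For large $\Lambda$ we obtain $g_k\le\kappa f_k$, which proves (16).

Fix such a $\Lambda$. By (8), $f=(h+aW)/(1+\Delta)$. The polynomial $aW$ has degree at most $n$, and $|aW|_\Lambda\le C$ because $\|W\|_\infty<1$. Therefore
$$|g|_\Lambda\le\rho_1|h|_\Lambda+C,\qquad\rho_1=\frac\kappa{1-\vartheta}<1.$$
This is a recursion for the polynomials $aH$ of successive gains. Their coefficients are affine in $X$, so the first has norm at most $C(1+r)$. Finally, $v=h_1-a_1\le\omega_1|h|_\Lambda$. Iterating proves the lemma. ∎

*Proof of Theorem 2.* Item (i) was proved above. If $\theta\le\theta_n$, then Lemma 4, together with $v\le\mathcal V\le9nv$ and $v_1\le Cr$, gives
$$v_i\le C\rho^{\,i}r+C\delta^2 \tag{17}$$
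with $\rho=1-1/(288n)$.

Otherwise $m=1$ and $\delta\ge\theta>\theta_n$. The additive constant in Lemma 5 is then at most $C\delta^2/\theta_n^2$, so (17) holds with $\rho=\rho_1$. For $m=1$ and $\vartheta>\theta_n$, take the larger of the two rates.

Substituting (17) into Lemma 1(iii), and using $\rho<1$ and $\delta<1$, proves (ii). For (iii), apply (ii) to the iteration restarted at an index $i_0$. This gives
$$\limsup_i\|P_i-P^*\|\le C\sup_{i\ge i_0}\|W_i\|_\infty^2,$$
and we let $i_0\to\infty$. ∎

### C. Proof of Theorem 3

All gains are stabilizing by Theorem 2(i). Since $\Delta=0$, (8) gives $F_+=H+W$, and so
$$I-F_+^{-1}=(I-S)+(I+SW)^{-1}SWS.$$
By Lemma 1 and the triangle inequality,
$$\sqrt{v_+}\le\|I-S\|_2+\frac{\|W\|_2}{1-\|W\|_\infty}.$$
Lemma 3 gives $\|I-S\|_2^2=v-D_0\le(1-\frac1{8n})v$. ∎

### D. Proof of Theorem 4

(i) Let $\Pi$ be the inverse of the controllability Gramian of $(A_*,B)$. Then
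$$A_*^T\Pi+\Pi A_*+\Pi BB^T\Pi=0. \tag{18}$$
Multiplying by $N^\dagger$ and $N$ shows that $I-B^T\Pi N$ is unitary on the imaginary axis. Hence the error $\Delta G_{1,21}=-\frac12B^T\Pi$, $\Delta G_{1,22}=0$ has $\|W_1\|_\infty\le1$.

Starting from $K_1=K^*$, this error gives $A_{K_2}=A_*+\frac12BB^T\Pi$. By (18), $A_{K_2}^T\Pi+\Pi A_{K_2}=0$, so all eigenvalues of $A_{K_2}$ are imaginary. Theorem 2(i) excludes $\|W_1\|_\infty<1$.

(ii) Here $W_i=-\theta M$. By (2) and $M(\infty)=I$, we have $\|M\|_\infty=1$. Thus $\delta=\theta<1$, and all gains are stabilizing.

Let $F_i$ and $H_i$ belong to $K_i$, and put $\phi_i=\|F_i(0)\|$. The second form of (3) and the Cauchy–Schwarz inequality give $\|H_i(0)\|\ge\phi_i/2$. By (8),
$$\phi_{i+1}\ge\frac{\phi_i/2-\theta}{1-\theta}.$$
With $\bar\phi=2\theta/(2\theta-1)$, this is
$$\phi_{i+1}-\bar\phi\ge\frac{\phi_i-\bar\phi}{2(1-\theta)}.$$
By (4), $\det F_1(0)=\det A_{K_1}/\det A_*$, so pole placement provides a stabilizing $K_1$ with $\phi_1>\bar\phi$. Since $2(1-\theta)<1$, the numbers $\phi_i$ then grow geometrically. So do $\|H_i(0)\|$ and $\|P_i\|$, because $H_i(0)=I+B^T(P_i-P^*)N(0)$. ∎
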